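# Farthest neighbour representations in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normed space is called *$k$-universal* if every finite metric space with pairwise different distances can be mapped into it so that each point keeps its $k$ farthest neighbours, in their order. The Euclidean plane is known to be 1-universal. It is proved that a finite-dimensional normed space is 1-universal if and only if its unit ball is not a polytope, and that the least dimension of a $k$-universal space lies between $\log_2(k+2)$ and $\lceil\log_2k\rceil+2$. The upper bound is obtained with a strictly convex $C^\infty$ norm, whereas $L_p$, semialgebraic, and real analytic norms need at least $k-1$ dimensions. For $k=2$, the least dimension is three: Euclidean 3-space fails, but in the sense of Baire category most norms on $\mathbb R^3$ succeed.

## 1 Introduction

A picture of a finite metric space in a fixed number of dimensions can in general show only part of the order among its distances. Even the nearest neighbours cannot always be shown correctly, because in a finite-dimensional normed space a point is the unique nearest neighbour of only boundedly many others. Dimension bounds for nearest neighbours, such as those in [ACFY24], must therefore grow with the number of points. Heitzig [Hei02] found that *farthest* neighbours behave differently: they can always be represented in the Euclidean plane. Further proofs were given by Ranđelović [Ran24] and by Aichholzer et al. [Aic26], who also treat ties.

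These results concern one neighbour per point and Euclidean distance. The other target space of [Hei02], the Manhattan plane, does not have the same property. This suggests a question that seems not to have been asked: *which norms represent the farthest neighbours of all finite metric spaces, and how many farthest neighbours per point can a norm on $\mathbb R^m$ represent?*

The first part is answered completely by Theorem 3: polytopes are the only exception. The second is answered up to a factor of four by Theorem 10: for the best norm, the number is of order $2^m$. The same norm serves for all finite metric spaces, whatever their size. For the familiar norms the number is at most $m+1$, so the choice of norm makes an exponential difference. Both bounds in Theorem 10 come from systems of mutually equidistant lines. Table 1 lists the results.

Table 1: The largest $k$ for which a space is $k$-universal (0 means that it is not 1-universal)

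| space | largest $k$ |
|---|---|
| unit ball a polytope | $0$ |
| any non-polygonal plane | $1$ |
| Euclidean 3-space | $1$ |
| $\mathbb R^3$ with a typical norm | $2$ |
| $\mathbb R^m$ with an $L_p$, semialgebraic, or analytic norm | at most $m+1$ |
| $\mathbb R^m$ with the best norm, $m\geqslant2$ | between $2^{m-2}$ and $2^m-2$ |

## 2 Universal spaces

In what follows, $(X,d)$ is a finite metric space in which different pairs of points have different distances. To construct examples, we use the fact that any assignment of different numbers from $(1,2)$ to the pairs gives such a space. For $x\in X$, let $\mathrm{fn}_1(x),\mathrm{fn}_2(x),\dots$ be the other points in order of decreasing distance from $x$.

Let $k\geqslant1$. A *$k$-farthest neighbours representation* of $X$ in a real normed space $Y$ is an injective map $f:X\to Y$ with

$$\|fx-f\,\mathrm{fn}_i(x)\|>\|fx-f\,\mathrm{fn}_j(x)\|\qquad\text{for all }x\in X,\ i\leqslant k,\ i<j<|X|.$$

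The space $Y$, or its norm, is *$k$-universal* if every $X$ has such a representation.

Euclidean $m$-space is denoted by $\mathbb E_m$ and its norm by $|\cdot|$. A linear functional $\ell$ *norms* a vector $z$ if $\|\ell\|=1$ and $\ell(z)=\|z\|$. A norm on $\mathbb R^m$ is *regular* if, away from the origin, its square is $C^\infty$ with positive definite Hessian. Equivalently, its unit sphere is smooth and positively curved. Regular norms are strictly convex. Two norms are *close* if their quotient is uniformly close to 1.

The following observation uses a familiar argument for neighbour graphs.

**Proposition 1** *The points of $X$ can be coloured with $k+1$ colours so that no point has the colour of any of its $k$ farthest neighbours.*

*Proof.* Assume $|X|>k$, join each point to its $k$ farthest neighbours, and put $r(x):=d(x,\mathrm{fn}_k(x))$. Joined points $x,y$ fulfil $d(x,y)\geqslant\min\{r(x),r(y)\}$. Colour the points in order of decreasing $r$. An earlier point $y$ joined to $x$ has $d(x,y)\geqslant r(x)$. There are at most $k$ such points, so a colour is left for $x$. □

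## 3 One farthest neighbour

The Euclidean constructions place the points near circles or an ellipse. A general unit circle need not contain any strictly convex arc, since it may have just a sequence of corners, converging arbitrarily fast. We shall instead use the quadrangle inequality, which also underlies the farthest neighbour algorithm of [AKMSW87], together with a fixed point argument.

**Proposition 2** *Let $Y$ be a normed plane whose unit ball is not a polygon. Let $n\geqslant2$, and let $g$ be a non-decreasing map of $\{1,\dots,n\}$ into itself with $g(1)=1$ and $g(n)=n$. Then there are distinct $p_1,\dots,p_n\in Y$ such that $\|p_i-p_j\|<1<\|p_i+p_j\|$ for all $i,j$, and*

$$\|p_i+p_{g(i)}\|>\|p_i+p_j\|\qquad\text{whenever }j\neq g(i).$$

*Proof.* If the unit circle continued as a segment on each side of each of its points, it would be a polygon by compactness. Choose a point $e_1$ and a side where this fails, and let $e_2$ be the one-sided tangent direction there. In the basis $e_1,e_2$, the convex function $\psi(s):=\|(1,s)\|$ has $\psi(0)=1$ and right derivative 0 at 0, and it is not affine on any interval $[0,\delta]$. In particular, $\|(a,b)\|\geqslant|a|$.

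If $\ell$ norms $(1,s)$, then $\ell(e_2)$ is a subgradient of $\psi$ at $s$, and $\ell(e_1)=\psi(s)-s\ell(e_2)$. These numbers tend to 0 and 1, respectively, as $s\downarrow0$. Hence there is $\delta\in(0,1)$ such that

$$|\ell(e_2)|<\ell(e_1)\quad\text{whenever $\ell$ norms $(1,s)$ and }0<s<\delta.\tag{1}$$

Choose a small $s_n\in(0,\delta/2)$. Then choose $s_{n-1},\dots,s_1>0$ in turn so that $2s_h<s_{h+1}/3$ and $\psi$ is not affine on $[2s_h,s_{h+1}/3]$. For $t\in[-1,1]^{n-1}$, put

$$p_1:=(1,s_1),\qquad p_{j+1}:=p_j+(s_{j+1}-s_j)(t_j,1),\qquad z_{i,j}:=p_i+p_j.$$

The first coordinate of $z_{i,j}$ lies in $(1,3)$. Thus $\|z_{i,j}\|>1$, while $\|p_i-p_j\|<1$ if $s_n$ is small enough. The slope of $z_{i,j}$ lies in $(s_h/3,2s_h)$, where $h=\max\{i,j\}$. It increases strictly with each index, because adding a positive multiple of $(t_j,1)$ to a vector $(a,b)$ with $0<b<a$ increases its slope.

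Let $i,j<n$, $z:=z_{i,j}$, and $z':=z_{i+1,j+1}$. The vectors $z_{i+1,j}$ and $z_{i,j+1}$ have sum $z+z'$, and their slopes lie strictly between those of $z$ and $z'$. Hence

$$z_{i+1,j}=\lambda z+\mu z',\qquad z_{i,j+1}=(1-\lambda)z+(1-\mu)z'\qquad\text{with }0<\lambda,\mu<1.$$

The slopes of $z$ and $z'$ enclose $[2s_h,s_{h+1}/3]$, so the norm is not linear on the cone they span. The triangle inequality is therefore strict for both combinations, and

$$\|z_{i+1,j}\|+\|z_{i,j+1}\|<\|z_{i,j}\|+\|z_{i+1,j+1}\|.$$

In other words, $\Delta_j(i):=\|z_{i,j+1}\|-\|z_{i,j}\|$ is strictly increasing in $i$, for every $t$.

For $j<n$, let $r_j$ be the largest $i$ with $g(i)\leqslant j$, so that $1\leqslant r_j<n$. Put

$$E_j(t):=\Delta_j(r_j)+\Delta_j(r_j+1).$$

If $t_j=1$, then (1), applied to a functional that norms $z_{i,j}$, shows that $\Delta_j(i)>0$ for all $i$. If $t_j=-1$, a functional that norms $z_{i,j+1}$ likewise shows that $\Delta_j(i)<0$. So each of the continuous functions $E_j$ has opposite signs on the two facets $t_j=\pm1$ of the cube. By the Poincaré–Miranda theorem [Mir40], such functions have a common zero.

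At this zero, $\Delta_j(i)$ is negative for $i\leqslant r_j$ and positive for $i>r_j$. That is, it is positive for $j<g(i)$ and negative for $j\geqslant g(i)$. Hence $\|z_{i,j}\|$, as a function of $j$, has its only maximum at $g(i)$. □

**Theorem 3** *A finite-dimensional normed space is 1-universal if and only if its unit ball is not a polytope. Every infinite-dimensional normed space is 1-universal.*

*Proof.* Suppose that the norm is the maximum of a finite set $L$ of functionals, and let $f$ be a representation of $X$. If $y=\mathrm{fn}_1(x)$ and $\ell\in L$ norms $fy-fx$, then $fy$ is the only point of $f[X]$ at which $\ell$ is maximal. So at most $|L|$ points are farthest neighbours. This fails if $|X|>|L|$ and the longest distances of $X$ form a perfect matching.

Next, let $Y$ be a non-polygonal plane and $|X|\geqslant2$. Distances do not decrease along the edges $x\to\mathrm{fn}_1(x)$, so every cycle of this digraph has length two. Each component thus consists of two trees whose roots point to each other. Choose signs $\sigma(x)=\pm1$ with $\sigma(\mathrm{fn}_1(x))=-\sigma(x)$.

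Identify the two roots of each component. Number the vertices of the resulting forest by $1,\dots,n-1$, one tree after another and each in breadth-first order, and let $\pi(x)$ be the number of $x$. Let $g$ fix $n$ and the roots, and send every other vertex to its parent. Then $g$ is non-decreasing and $\pi(\mathrm{fn}_1(x))=g(\pi(x))$. Since $x$ is determined by $\pi(x)$ and $\sigma(x)$, Proposition 2 shows that $fx:=\sigma(x)p_{\pi(x)}$ is a representation.

Klee [Kle59a] proved that a convex body of dimension at least two is a polytope if all its plane sections through a given interior point are polygons. Hence a finite-dimensional space whose unit ball is not a polytope contains a non-polygonal plane.

Finally, by Dvoretzky's theorem [Dvo61], an infinite-dimensional space contains planes whose norms are arbitrarily close to Euclidean ones. A representation of $X$ in $\mathbb E_2$ is defined by finitely many strict inequalities, so it carries over to one of these planes. □

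## 4 Disproving universality

For larger $k$, the obstructions come from the following configuration. A *$k$-frame* in a normed space consists of points $v_0,\dots,v_k$, non-zero vectors $u_0,\dots,u_k$, and functionals $\ell_{ij}=-\ell_{ji}$ of norm one such that

$$\ell_{ij}(v_i-v_j)=\|v_i-v_j\|=1,\qquad \ell_{ij}(u_i)=\ell_{ij}(u_j)=0\qquad(i\neq j).$$

Geometrically, any two of the lines $v_i+\mathbb Ru_i$ have distance one, and this distance is attained at the marked points $v_i$.

Since the marked points have diameter one,

$$\ell_{ij}(v_j)\leqslant\ell_{ij}(v_h)\leqslant\ell_{ij}(v_i)\qquad\text{for all }h.\tag{2}$$

The frame is *strict* if both inequalities are strict whenever $h\notin\{i,j\}$. It is *skew* if no two of the $u_i$ are parallel. In a strictly convex space every frame is strict, because a functional norms at most one unit vector.

**Theorem 4** *Every finite-dimensional $k$-universal space contains a $k$-frame.*

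*Proof.* On $\{0,\dots,k\}\times\{1,\dots,N\}$, choose distances in $(1,2)$ that exceed $3/2$ exactly for the pairs with equal second coordinates. Let $x_i^a$ represent the point $(i,a)$. Then

$$\|x_i^a-x_j^a\|>\|x_i^a-x_h^b\|\qquad\text{for }i\neq j,\ a\neq b,\text{ and all }h.\tag{3}$$

We may assume that the image has diameter one and contains the origin. For $a<b$, let $u_i^{ab}$ be the unit vector in the direction of $x_i^b-x_i^a$.

Given $\varepsilon>0$, divide the unit ball into finitely many cells of diameter less than $\varepsilon$. Colour each pair $a<b$ by the list of the cells containing $x_0^a,\dots,x_k^a,u_0^{ab},\dots,u_k^{ab}$. For large $N$, Ramsey's theorem gives a monochromatic triple $a<b<c$. Thus

$$\|x_i^a-x_i^b\|<\varepsilon\quad\text{and}\quad\|u_i^{ab}-u_i^{bc}\|<\varepsilon\qquad\text{for all }i.$$

Put $v_i:=x_i^b$ and $u_i:=u_i^{ab}$, and let $\ell_{ij}=-\ell_{ji}$ norm $v_i-v_j$.

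By (3), $\|v_i-v_j\|>\|v_i-x_h^a\|>\|v_i-v_h\|-\varepsilon$ for $i\neq j$. So any two of the distances between the $v_i$ differ by less than $2\varepsilon$. One of them is at least $1/2$, since the point of the image farthest from $v_0$ is some $v_j$.

For $e\in\{a,c\}$, inequality (3) also gives

$$\ell_{ij}(x_i^e-v_j)\leqslant\|x_i^e-v_j\|<\|v_i-v_j\|=\ell_{ij}(v_i-v_j).$$

Hence $\ell_{ij}(u_i^{ab})>0>\ell_{ij}(u_i^{bc})$, and therefore $|\ell_{ij}(u_i)|<\varepsilon$. Exchanging $i$ and $j$ gives $|\ell_{ij}(u_j)|<\varepsilon$. Now let $\varepsilon\to0$, pass to a subsequence along which all $v_i$, $u_i$, and $\ell_{ij}$ converge, and rescale the limit points. □

**Corollary 5**

*(i) A $k$-universal space of dimension $m$ has $k+2\leqslant2^m$.*

*(ii) No normed plane is 2-universal, and neither is $\mathbb E_3$.*

*(iii) No strictly convex space of dimension three is 3-universal.*

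*Proof.* (i) Petty [Pet71] proved that an $m$-dimensional normed space has at most $2^m$ equidistant points, with equality only if the unit ball is a parallelotope. That case is excluded by Theorem 3.

(ii) In a 2-frame in a plane, any two of $\ell_{01},\ell_{02},\ell_{12}$ have the same kernel. So all three equal $\pm\ell$ for one functional $\ell$. The three real numbers $\ell(v_i)$ would then have mutual distance one, which is impossible.

In a Euclidean space, (3) gives

$$2\langle x_i^b-x_i^a,\,x_j^b-x_j^a\rangle=|x_i^a-x_j^b|^2+|x_i^b-x_j^a|^2-|x_i^a-x_j^a|^2-|x_i^b-x_j^b|^2<0$$

for $i\neq j$. The frame constructed above therefore has $\langle u_i,u_j\rangle\leqslant0$. But in $\mathbb E_3$, the vectors $u_0,u_1,u_2$ are unit normals of the triangle $v_0v_1v_2$, so two of them coincide.

(iii) Segments are called *strictly antipodal* if any two of them are the intersections of the convex hull of all of them with two different parallel supporting hyperplanes. A strictly antipodal family of segments spanning $\mathbb R^3$ has at most three members [MMNST21] (see also [CKSW09]). Sufficiently short segments about the marked points on the lines of a strict 3-frame would form such a family with four members. They span $\mathbb R^3$ because no plane contains a 2-frame. □

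For the usual norms, the exponential bound in (i) is far from the truth. Call a norm *tame* if it is definable in an o-minimal expansion of the real field. By [DM94], this includes all $L_p$ norms, all semialgebraic norms, and all norms that are real analytic away from the origin.

**Proposition 6** *If a tame norm on $\mathbb R^m$ is $k$-universal, then $m\geqslant k-1$.*

*Proof.* In an o-minimal structure, a definable family of sets with $r$ real parameters has $O(N^r)$ different intersections with any $N$-element set [ADHMS16, Theorem 1.1]. The balls of a tame norm are such a family, with $r=m+1$.

Let $X$ consist of an $N$-element set $B$ and one further point $x_T$ for each $k$-element subset $T$ of $B$. Choose distances in $(1,2)$ that exceed $3/2$ exactly for the pairs $\{x_T,y\}$ with $y\in T$. For a representation $f$, some ball about $fx_T$ meets $f[B]$ exactly in $f[B\setminus T]$. Hence $\binom Nk=O(N^{m+1})$ as $N\to\infty$. □

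## 5 Representation by deformation of the norm

Theorem 4 has a partial converse. The idea is to bend the lines of a frame into arcs and to change the norm so that *all* distances between different arcs equal one, as for the orthogonal circles of Lenz in $\mathbb E_4$. The corresponding difference vectors will be distinct points of the unit sphere, so that their lengths can afterwards be adjusted independently.

Related antipodal families were constructed in [CKSW09] and [BLN13], and their connection with unit distances in strictly convex norms appears in [SV10]. The smoothing step below follows [Gho02].

**Proposition 7** *Suppose that $(\mathbb R^m,\|\cdot\|_0)$ contains a strict skew $k$-frame. Then there are a regular norm $\|\cdot\|_*$, arbitrarily close to $\|\cdot\|_0$, and smooth arcs $\gamma_0,\dots,\gamma_k:[0,\tau]\to\mathbb R^m$ such that the map*

$$(i,j,s,t)\mapsto\gamma_i(s)-\gamma_j(t)\qquad(i\neq j)$$

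*is injective and takes its values in the unit sphere of $\|\cdot\|_*$.*

*Proof.* Translate the frame so that $\sum v_i=0$, and put $w_{ij}:=v_i-v_j$ and $a_{ij}:=\ell_{ij}(v_i)$. Then $a_{ij}>0$ by (2), and $a_{ij}+a_{ji}=1$. Strictness gives

$$\ell_{ij}(w_{pq})<1\qquad\text{for }(p,q)\neq(i,j).\tag{4}$$

In particular, the $w_{ij}$ with $i\neq j$ are distinct. Define

$$\gamma_i(s):=(1-s^2)v_i+su_i,$$

so that $\ell_{ij}(\gamma_i(s)-\gamma_j(t))=1-a_{ij}s^2-a_{ji}t^2$.

We first describe the new unit sphere near $w_{ij}$. Since $u_i$ and $u_j$ are independent, the inverse function theorem shows that

$$x=\gamma_i(s)-\gamma_j(t)+\rho,\qquad\rho\perp u_i,u_j,$$

defines smooth local coordinates $(s,t,\rho)$ centred at $w_{ij}$. In these coordinates, put

$$h_{ij}(x):=\ell_{ij}(x)+a_{ij}s^2+a_{ji}t^2+|\rho|^2.$$

This function equals 1 where $\rho=0$, and $h_{ji}(-x)=h_{ij}(x)$. The difference $h_{ij}-\ell_{ij}$ is a positive definite quadratic form in coordinates that vanish at $w_{ij}$. Hence it is $O(|x-w_{ij}|^2)$, and the Hessian of $h_{ij}$ with respect to $x$ is positive definite near $w_{ij}$.

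Next, we join these pieces into one convex function. For small $\theta,\eta>0$, let

$$H(x):=\max_{i\neq j}\Big((1-\theta)\|x\|_0+\theta\,\ell_{ij}(x)+\eta|x-w_{ij}|+\eta|x-w_{ij}|^2\Big).$$

Then $H$ is even and $H-\eta|x|^2$ is convex. By (4), $H(w_{ij})=1$ for all $i\neq j$ if $\eta$ is small enough relative to $\theta$.

Moreover, $H(x)\geqslant\ell_{ij}(x)+\eta|x-w_{ij}|$. We can therefore choose disjoint closed Euclidean balls $B_{ij}$ of a common small radius about the $w_{ij}$, on which $h_{ij}$ has positive definite Hessian and $h_{ij}<H$ except at the centre. Choose a small $\delta>0$ with $h_{ij}<H-\delta$ on the boundary of each $B_{ij}$, and put

$$G:=\max\{h_{ij},H-\delta\}\ \text{ on }B_{ij},\qquad G:=H-\delta\ \text{ elsewhere}.$$

The function $G$ is even and fulfils $H-\delta\leqslant G\leqslant H$. It equals $h_{ij}$ on an open neighbourhood $U_{ij}$ of $w_{ij}$, and it equals $H-\delta$ near the boundary of $B_{ij}$. Consequently, for some $\beta>0$, the function $G-\beta|x|^2$ is locally convex and hence convex.

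To make $G$ smooth, let $\chi$ be an even smooth function with compact support in $\bigcup U_{ij}$ that equals 1 near each $w_{ij}$. Let $G_\kappa$ be the convolution of $G$ with an even smooth probability density supported in $\{|x|\leqslant\kappa\}$, and put

$$F:=G_\kappa+\chi\cdot(G-G_\kappa).$$

The Hessian of $G_\kappa$ is at least $2\beta$ times the identity. The second summand is smooth and tends to zero in $C^2$ as $\kappa\to0$. So for small $\kappa$, the function $F$ is even and smooth, has positive definite Hessian everywhere, and equals $h_{ij}$ near $w_{ij}$.

By taking $\theta,\eta,\delta,\kappa$ small, we can make $F$ as close to $\|\cdot\|_0$ on $\{\|x\|_0\leqslant2\}$ as we wish. Then $\{F\leqslant1\}$ is the unit ball of a regular norm close to $\|\cdot\|_0$, with unit sphere $\{F=1\}$. For small $\tau$, this sphere contains all the differences $\gamma_i(s)-\gamma_j(t)$. They are distinct because the $B_{ij}$ are disjoint and $s,t$ are local coordinates. □

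**Theorem 8** *If a norm on $\mathbb R^m$ admits a strict skew $k$-frame, then there are regular $k$-universal norms arbitrarily close to it.*

*Proof.* Take $\|\cdot\|_*$ and the arcs from Proposition 7, with $\tau$ so small that each arc has diameter less than $1/2$. Let $S$ be the unit sphere of $\|\cdot\|_*$.

Only the order among the distances matters, so it suffices to represent a countable list of spaces $(X_\nu,d_\nu)$, $\nu=1,2,\dots$ Colour $X_\nu$ by a map $c_\nu$ into $\{0,\dots,k\}$ as in Proposition 1. Give its points distinct parameters $s_\nu(x)\in(\tau/(\nu+1),\tau/\nu)$, and put

$$f_\nu x:=\gamma_{c_\nu(x)}(s_\nu(x)),\qquad W_\nu:=\{f_\nu x-f_\nu y:c_\nu(x)\neq c_\nu(y)\}.$$

The map $f_\nu$ is injective. The set $W_\nu$ is a finite symmetric subset of $S$, and each of its elements comes from just one ordered pair $(x,y)$. The sets $W_\nu$ are disjoint, and their union accumulates only at points $\gamma_i(0)-\gamma_j(0)$, which belong to none of them.

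Using bump functions, we thus find even smooth functions $b_\nu$ on $\mathbb R^m\setminus\{0\}$, homogeneous of degree zero, such that $b_\nu$ vanishes on $W_\mu$ for $\mu\neq\nu$ and

$$b_\nu(f_\nu x-f_\nu y)=d_\nu(x,y)\qquad\text{whenever }c_\nu(x)\neq c_\nu(y).$$

Now define

$$\|z\|:=\|z\|_*\Big(1+\sum_\nu\eta_\nu b_\nu(z)\Big).$$

Here the $\eta_\nu>0$ are chosen so small that, on a compact neighbourhood of $S$, the series converges with all derivatives and its sum is small in $C^2$. Then $\|\cdot\|^2$ has positive definite Hessian on $S$, and by homogeneity everywhere except at the origin. So $\|\cdot\|$ is a regular norm, as close to $\|\cdot\|_*$ as desired.

Under $f_\nu$, points of the same colour get distance less than 1, while

$$\|f_\nu x-f_\nu y\|=1+\eta_\nu d_\nu(x,y)\qquad\text{whenever }c_\nu(x)\neq c_\nu(y).\tag{5}$$

The $k$ farthest neighbours of $x$ all differ from $x$ in colour, so $f_\nu$ is a $k$-farthest neighbours representation. □

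Formula (5) is an additive constant representation like that of Cailliez [Cai83], restricted to the pairs of different colours.

## 6 The least dimension, and typical norms

It remains to find large frames. A set in a Euclidean space is *acute* if any three of its points form an acute triangle. It was noted in [MMNST21] that the parallel lines through an acute set, in the direction of one additional coordinate, are strictly antipodal. Proposition 7 needs lines that are not parallel, and these can be obtained by a screw motion.

**Proposition 9** *If $m\geqslant3$ and $\{q_0,\dots,q_k\}$ is an acute set in $\mathbb E_{m-1}$, then some norm on $\mathbb R^m$ admits a strict skew $k$-frame.*

*Proof.* Choose a skew-symmetric matrix $A$ for which the vectors $Aq_i$ are distinct. This is possible because each equation $A(q_i-q_j)=0$ defines a proper subspace of the skew-symmetric matrices. In $\mathbb R^{m-1}\times\mathbb R$, put

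$$v_i:=(q_i,0),\qquad u_i:=(Aq_i,1),\qquad\ell_{ij}(x,\xi):=\frac{\langle q_i-q_j,\ x-\xi Aq_i\rangle}{|q_i-q_j|^2}.$$

No two of the $u_i$ are parallel. Since $\langle q_i-q_j,A(q_i-q_j)\rangle=0$, we may replace $Aq_i$ by $Aq_j$ in the last formula. Hence $\ell_{ij}=-\ell_{ji}$, and $\ell_{ij}$ vanishes on both $u_i$ and $u_j$. Also $\ell_{ij}(v_i-v_j)=1$, and acuteness gives (2) with strict inequalities for $h\notin\{i,j\}$.

Let $D$ be the diameter of the acute set. In the norm

$$\|z\|_0:=\max\Big\{|z|/D,\ \max_{i\neq j}\ell_{ij}(z)\Big\},\tag{6}$$

all $v_i-v_j$ and all $\ell_{ij}$ have norm one. □

**Theorem 10** *For every $k\geqslant1$, the least dimension $m(k)$ of a $k$-universal normed space fulfils*

$$\log_2(k+2)\leqslant m(k)\leqslant\lceil\log_2k\rceil+2,$$

*and there is a regular $k$-universal norm in dimension $\lceil\log_2k\rceil+2$. This dimension is optimal for $k\leqslant2$, and it is optimal among strictly convex norms for $k\leqslant4$.*

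*Proof.* The lower bound and the statements on optimality follow from Corollary 5. For $k=1$, take $\mathbb E_2$. For $k\geqslant2$, let $m=\lceil\log_2k\rceil+2$. Gerencsér and Harangi [GH19] constructed an acute set of $2^{r-1}+1$ points in $\mathbb E_r$. So $\mathbb E_{m-1}$ contains an acute set of $2^{m-2}+1\geqslant k+1$ points, and Proposition 9 and Theorem 8 apply. □

By Proposition 6, these $C^\infty$ norms cannot be replaced by analytic ones when $k$ is large. On the other hand, logarithmic dimension is already possible with a slight deformation of the Euclidean norm.

**Corollary 11** *For $0<\varepsilon<1$, there is a regular $k$-universal norm in dimension $O(\varepsilon^{-2}\log(k+1))$ with $(1-\varepsilon)|z|\leqslant\|z\|\leqslant(1+\varepsilon)|z|$ for all $z$.*

*Proof.* The Johnson–Lindenstrauss lemma [JL84], applied to a regular simplex, gives $k+1$ points in dimension $O(\varepsilon^{-2}\log(k+1))$ with all distances in $[1,1+\varepsilon/3]$. They form an acute set since $(4/3)^2<2$. If $A$ is chosen small, the norm (6) is within a factor $1+\varepsilon/3$ of the Euclidean norm. Now apply Theorem 8. □

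Although the norms of Theorem 8 are specially constructed, universality need not be rare. The norms on $\mathbb R^m$ form a Baire space under uniform convergence on the Euclidean unit sphere. A property is *typical* if it holds on a countable intersection of dense open sets.

**Theorem 12** *For $m\geqslant3$, a typical norm on $\mathbb R^m$ is 2-universal. A typical norm on $\mathbb R^3$ is not 3-universal.*

*Proof.* Typical norms are strictly convex [Kle59b], so the second statement follows from Corollary 5.

The norms that represent a given $X$ form an open set, and only countably many $X$ need to be considered. By Theorem 8, it therefore suffices to approximate each strictly convex norm by norms with a strict skew 2-frame.

Choose a triangle $v_0v_1v_2$ with sides of length one, which exists in any plane by the intermediate value theorem. The six differences $v_i-v_j$ are distinct extreme points of the unit ball. Approximate the ball by an inscribed symmetric polytope $P$ that has them among its vertices, and pass to the norm of $P$.

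The functionals whose maximum on $P$ is attained only at $v_i-v_j$ form a non-empty open cone. Since $m\geqslant3$, we can choose linearly independent $\ell_{01},\ell_{02},\ell_{12}$ of norm one from the respective cones. For $\{h,i,j\}=\{0,1,2\}$, choose $u_h$ in the kernels of $\ell_{hi}$ and $\ell_{hj}$ but not in that of $\ell_{ij}$. The $u_h$ are linearly independent, and we have a strict skew 2-frame. □

The two integer bounds given by Theorem 10 differ by at most two, but the exact value of $m(k)$ is not determined here for any $k\geqslant3$. The first open case is the following, where Corollary 5 shows that an example could not be strictly convex.

**Question 13** *Is there a 3-universal norm on $\mathbb R^3$?*
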